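# Exact Minimax Risk of the Conditional Kernel Mean at a Point

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel Bayesian inference relies on estimating a conditional kernel mean at an observed value of the conditioning variable. Fukumizu [3] proved the rate $n^{-b/(4b+1)}$ for this problem, assuming a range condition and eigenvalue decay of order $b$. This article determines the asymptotic minimax mean squared error, including its leading constant, under source conditions of every positive order. The risk is an explicit series that depends on the conditioning point and the marginal distribution. It is attained by a Gram matrix estimator whose regularization depends on neither. The upper bound holds for all bounded kernels and all marginals, with no assumption on eigenvalues or eigenfunctions. The matching constant is proved under two richness conditions on the kernels. Under the range condition of [3], the error is $o_p(n^{-1/3})$ at every point, and no polynomial eigenvalue decay guarantees a larger exponent. At regular points the optimal rate is $n^{-(3b-1)/(6b)}$, which the usual ridge estimator misses for every deterministic regularization sequence.

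## 1.1 Introduction

A positive definite kernel turns a probability distribution into a single vector of a reproducing kernel Hilbert space (RKHS). Conditioning and marginalization then become linear operations, which can be estimated with Gram matrices [12]. Kernel Bayes' rule and the filters derived from it are built in this way [4]. In these applications, the conditional kernel mean is needed at the value $y_0$ that has actually been observed. An error bound averaged over the conditioning variable may say little about this value, particularly where the training data are sparse.

For the ridge estimator, [3, Theorem 1.3.2] gives the pointwise rate $O_p(n^{-b/(4b+1)})$ under a range condition, provided that the eigenvalues of the covariance operator are $O(j^{-b})$. Later work established rates in interpolation norms [14], and optimal rates in those norms for ridge regression and general spectral methods [7, 8]. Under a slightly stronger range condition, the latter results imply the pointwise rate $n^{-b/(3b+1)}$, or a faster one given an embedding assumption. Optimality in a norm does not, however, imply optimality at a point.

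This article solves the pointwise problem directly. We prove a finite-sample bound whose leading term is an explicit function of the point and the marginal distribution. We then show that no estimator, linear or not, can asymptotically improve this term by any constant factor, even if it knows the marginal. The resulting rates are polynomially faster than those above.

Section 1.2 describes the model, and Sect. 1.3 presents the main results. Section 1.4 compares them with the ridge estimator and with earlier work. The longer proofs are in the appendix.

## 1.2 Conditional Kernel Means and Their Smoothness

### 1.2.1 Preliminary: Kernels and Covariance Operators

Let $k_{\mathcal X}$ and $k_{\mathcal Y}$ be measurable positive definite kernels on $\mathcal X$ and $\mathcal Y$, with separable RKHSs $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$. Both are bounded, and are scaled so that $k_{\mathcal X}(x,x)\le1$ and $k_{\mathcal Y}(y,y)\le1$. Write $\phi(x)=k_{\mathcal X}(\cdot,x)$ and $k_y=k_{\mathcal Y}(\cdot,y)$. The kernel mean of a probability $\nu$ on either space is denoted by $m_\nu$, and $g\otimes h$ is identified with the operator $\langle h,\cdot\rangle g$.

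A *model* $P$ consists of a marginal $P_Y$ and a Markov kernel $P(\cdot|y)$ from $\mathcal Y$ to $\mathcal X$. Its conditional kernel mean is $m_P(y)=\int\phi(x)P(dx|y)$. Given an i.i.d. sample $(X_i,Y_i)_{i=1}^n$, put

$$C=E[k_Y\otimes k_Y],\qquad \widehat C=\frac1n\sum_{i=1}^n k_{Y_i}\otimes k_{Y_i},\qquad \widehat C_{XY}=\frac1n\sum_{i=1}^n\phi(X_i)\otimes k_{Y_i}.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $C$. We normalize the eigenfunctions $e_j\in\mathcal H_{\mathcal Y}$ in $L^2(P_Y)$, so that the functions $\lambda_j^{1/2}e_j$ are orthonormal in $\mathcal H_{\mathcal Y}$. The eigenvalues *decay at rate* $b$ if $\lambda_j=O(j^{-b})$.

Norms without subscript are RKHS or operator norms. The $L^2(P_Y)$ norm is $\|f\|_2=\|C^{1/2}f\|$. For a random element $\xi$ we write $\|\xi\|_E=(E\|\xi\|^2)^{1/2}$. Computing the variance of an i.i.d. mean, in $\mathcal H_{\mathcal Y}$ and in Hilbert–Schmidt norm respectively, gives

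$$\|(\widehat C-C)f\|_E\le n^{-1/2}\|f\|_2,\qquad \|\widehat C-C\|_E\le n^{-1/2}.\tag{1.1}$$

### 1.2.2 Source Conditions

Fix $P_Y$ and $r,R>0$. Let $\mathcal P(r,R)$ be the set of models with marginal $P_Y$ such that

$$m_P(y)=BC^rk_y\quad\text{for all }y\in\mathcal Y\tag{1.2}$$

for some operator $B:\mathcal H_{\mathcal Y}\to\mathcal H_{\mathcal X}$ with $\|B\|\le R$. The subclass $\mathcal P_{\rm HS}(r,R)$ is defined by $\|B\|_{\rm HS}\le R$. Conditions in operator norm appear in [14], and conditions in Hilbert–Schmidt norm in [7, 8].

The operator $A_P=BC^r$ is determined by $P$, since the $k_y$ span a dense subspace. We study estimation of $A_Pv$ for a given $v\in\mathcal H_{\mathcal Y}$. For $v=k_{y_0}$, this is $m_P(y_0)$. For $v=m_\Pi$, it is the kernel mean of $\int P(\cdot|y)\,d\Pi(y)$, the target of the kernel sum rule.

The range condition of [3] requires the function $\Theta(y,y')=\langle m_P(y),m_P(y')\rangle$ to equal $(C\otimes C)\Psi$ for some $\Psi\in\mathcal H_{\mathcal Y}\otimes\mathcal H_{\mathcal Y}$. Let $\mathcal F(R)$ be the class of models for which this holds with $\|\Psi\|\le R^2$.

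**Proposition 1.2.1** $\mathcal P_{\rm HS}(1,R)\subset\mathcal F(R)\subset\mathcal P(1,R)$.

*Proof* For the first inclusion, take $\Psi=\sum_iB^*g_i\otimes B^*g_i$, where $(g_i)$ is an orthonormal basis of $\mathcal H_{\mathcal X}$. For the second, let $u=\sum_ic_ik_{y_i}$ be a finite sum. Then

$$\Big\|\sum_ic_im_P(y_i)\Big\|^2=\langle\Psi,Cu\otimes Cu\rangle\le R^2\|Cu\|^2.$$

Hence $Cu\mapsto\sum_ic_im_P(y_i)$ is well defined and extends to an operator of norm at most $R$. □

The setting of [3] is thus covered by the case $r=1$.

## 1.3 Optimal Estimation at a Point

### 1.3.1 The Estimator and Its Risk

Put $p=2r+1$ and $\tau_n=(nR^2)^{-1/p}$, and define

$$\widehat A_n=\widehat C_{XY}\,\widehat C^{2r}\big(\widehat C^{p}+\tau_n^pI\big)^{-1}.\tag{1.3}$$

With $G=(k_{\mathcal Y}(Y_i,Y_j))_{ij}$ and $\mathbf v=(v(Y_i))_i$, its Gram matrix expression is

$$\widehat A_nv=\sum_{i=1}^nw_i\phi(X_i),\qquad w=G^{2r}\big(G^{2r+1}+n^{2r}R^{-2}I_n\big)^{-1}\mathbf v.$$

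The risk will be described by

$$V_n(v)=R^2\big\langle v,C^{2r}(I+nR^2C^p)^{-1}v\big\rangle,\qquad V_n(k_{y_0})=\frac1n\sum_j\frac{\lambda_j^p}{\lambda_j^p+\tau_n^p}\,e_j(y_0)^2.\tag{1.4}$$

**Theorem 1.3.1** *Let $r,R>0$ and $\gamma=\min\{r,1/(4r)\}$. There is a constant $c$, depending only on $r$ and $R$, such that for all kernels as in Sect. 1.2.1, all $P_Y$, all $P\in\mathcal P(r,R)$, all $v\in\mathcal H_{\mathcal Y}$ and all $n\ge R^{-2}$,*

$$\|\widehat A_nv-A_Pv\|_E\le V_n(v)^{1/2}+c\,\tau_n^\gamma\Big(V_n(v)+\frac{\|v\|^2}{n}\Big)^{1/2}.$$

The proof is given in the appendix. The forms of (1.3) and (1.4) come from the classical theory of minimax *linear* estimation of a functional over a known ellipsoid [1, 13]. Here the ellipsoid depends on the unknown operator $C$. The theorem shows that replacing $C$ by $\widehat C$ costs nothing to first order. This is so even for $r<1/2$, when the threshold $\tau_n$ is far below the typical size $n^{-1/2}$ of $\|\widehat C-C\|$.

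### 1.3.2 Exact Minimax Risk

For a class $\mathcal Q$ of models with marginal $P_Y$, let

$$M_n(v;\mathcal Q)=\inf_{\widetilde m}\sup_{P\in\mathcal Q}E\|\widetilde m-A_Pv\|^2.$$

The infimum is over all measurable estimators, which may depend on $P_Y$ and $v$. For the lower bound we use two conditions.

**(A1)** For every $d\ge1$ and $\eta>0$, there are $x_0,\dots,x_d\in\mathcal X$ whose Gram matrix has all eigenvalues in $[1-\eta,1+\eta]$.

**(A2)** $C$ is injective, and the constant function $1$ is a uniform limit of functions in $\mathcal H_{\mathcal Y}$.

Condition (A1) holds on a Euclidean space for every translation-invariant kernel that equals one on the diagonal and vanishes at infinity: take points far apart. This includes the Gaussian, Laplace and Matérn kernels.

Condition (A2) holds when $k_{\mathcal Y}$ is continuous and $P_Y$ has full support, if either $\mathcal H_{\mathcal Y}$ contains the constants, or $\mathcal Y$ is compact and $k_{\mathcal Y}$ is universal.

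**Theorem 1.3.2** *Assume (A1) and (A2). Let $r,R>0$ and $\mathcal P_{\rm HS}(r,R)\subset\mathcal Q\subset\mathcal P(r,R)$. Then, as $n\to\infty$,*

$$M_n(v;\mathcal Q)=(1+o(1))V_n(v),\qquad \sup_{P\in\mathcal Q}E\|\widehat A_nv-A_Pv\|^2=(1+o(1))V_n(v).$$

*Both relations hold uniformly over $v=m_\Pi$, where $\Pi$ is any probability on $\mathcal Y$. In particular, they hold uniformly over $v=k_{y_0}$, $y_0\in\mathcal Y$.*

By Proposition 1.2.1, the theorem applies to the class of [3]. Under (A1) and (A2),

$$\inf_{\widetilde m}\sup_{P\in\mathcal F(R)}E\|\widetilde m-m_P(y_0)\|^2\ \sim\ \sum_j\frac{R^2\lambda_j^3\,e_j(y_0)^2}{1+nR^2\lambda_j^3}.$$

For a scalar functional in Gaussian noise, the minimax linear risk is within a factor $1.25$ of the minimax risk [1], but nonlinear estimators can do strictly better [11]. The gap closes here because (A1) allows the noise $\phi(X)-m_P(Y)$ to spread over many directions. This is the mechanism of Pinsker's theorem [10], operating in the output space. The proof has to realize it with conditional probability distributions that satisfy (1.2) exactly.

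Without (A1) and (A2), $V_n$ is still a lower bound up to a constant whenever the class contains one suitably nondegenerate model.

**Proposition 1.3.3** *Let $P_0\in\mathcal P(r,R_0)$ with $R_0<R$. Suppose that $P_0(\cdot|y)\ge\beta(\sigma_0+\sigma_1)$ for all $y$, where $\beta>0$ and $\sigma_0,\sigma_1$ are probabilities with $m_{\sigma_0}\ne m_{\sigma_1}$. Then there is $c>0$ such that $M_n(v;\mathcal P(r,R))\ge cV_n(v)$ for all $n$ and $v$.*

### 1.3.3 Convergence Rates

We call $y_0$ *regular*, with index $b>1$ and constant $L>0$, if

$$\Lambda(t):=\sum_{\lambda_j>t}e_j(y_0)^2\sim Lt^{-1/b}\qquad(t\to0).$$

For example, take the uniform distribution on the circle and the kernel $\kappa\{1+2\sum_{j\ge1}j^{-b}\cos2\pi j(y-y')\}$, where $\kappa$ is a normalizing constant. Then every point is regular, with $L=2\kappa^{1/b}$.

**Corollary 1.3.4** *Let $\mathrm{Err}_n(y_0)=\sup_{P\in\mathcal P(r,R)}E\|\widehat A_nk_{y_0}-m_P(y_0)\|^2$.*

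*(i) For every $y_0$, $\mathrm{Err}_n(y_0)=o(n^{-2r/p})$.*

*(ii) If $\sum_j\lambda_j^\alpha e_j(y_0)^2<\infty$ for some $\alpha\in(0,1]$, then $\mathrm{Err}_n(y_0)=O(n^{-1+\alpha/p})$. If the eigenvalues decay at rate $b>1$, this holds for $P_Y$-almost every $y_0$ and all $\alpha\in(1/b,1]$.*

*(iii) If $y_0$ is regular and $a=1/(bp)$, then*

$$V_n(k_{y_0})\sim L\,\frac{\pi a}{\sin\pi a}\,R^{2a}\,n^{-1+a},$$

*and $\mathrm{Err}_n(y_0)\le(1+o(1))V_n(k_{y_0})$.*

*(iv) Assume (A1). Let $\mathcal H_{\mathcal Y}$ be the Sobolev space of integer order $\ell\ge1$ on $[0,1]$, and let $P_Y$ have density proportional to $e^{-1/y}$. The eigenvalues decay at rate $2\ell$. Nevertheless, for every $\delta>0$ and every $\mathcal Q$ as in Theorem 1.3.2,*

$$\limsup_{n\to\infty}n^{2r/p+\delta}M_n(k_0;\mathcal Q)=\infty.$$

For $r=1$, part (i) replaces the rate $O_p(n^{-b/(4b+1)})$ of [3] by $o_p(n^{-1/3})$ and removes the eigenvalue assumption. Part (iv) shows that $1/3$ is the best minimax exponent that the hypotheses of [3] can guarantee, however large $b$ is.

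## 1.4 Comparison with Existing Estimators

### 1.4.1 The Ridge Estimator

The estimator analyzed in [3] is $\widetilde A_\varepsilon=\widehat C_{XY}(\widehat C+\varepsilon I)^{-1}$. It converges faster than was shown there, but is not optimal at regular points.

**Proposition 1.4.1** *(i) For $P\in\mathcal P(1,R)$ and $\varepsilon\ge1/n$,*

$$\|\widetilde A_\varepsilon v-A_Pv\|_E\le R(\varepsilon+n^{-1/2})\|v\|+\tfrac32n^{-1/2}\|(C+\varepsilon I)^{-1}v\|_2.$$

*In particular, $\varepsilon=n^{-1/3}$ gives the rate $O(n^{-1/3})$.*

*(ii) Assume (A1) and (A2), and let $y_0$ be regular with index $b$. Then*

$$\inf_{\varepsilon>0}\sup_{P\in\mathcal F(R)}\|\widetilde A_\varepsilon k_{y_0}-m_P(y_0)\|_E\asymp n^{-b/(2b+1)}.$$

Since $b/(2b+1)<(3b-1)/(6b)$ for $b>1$, the loss relative to (1.3) is a power of $n$. This is a pointwise counterpart of the saturation effect, which is proved in $L^2(P_Y)$ for vector-valued ridge regression in [8].

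### 1.4.2 Discussions

The closest results on conditional kernel means are the interpolation norm bounds of [7, 8], which build on [2]. Suppose that $B$ is Hilbert–Schmidt, that the eigenvalues decay at rate $b$, and that $\sum_j\lambda_j^\alpha e_j^2$ is bounded. For a spectral method of sufficient qualification, those bounds give a squared pointwise error of order

$$n^{-(p-\alpha)/(p+1/b)}.$$

Corollary 1.3.4(ii) gives $n^{-(p-\alpha)/p}$. It needs only a bounded $B$, and convergence of the series at the single point $y_0$. Table 1.1 summarizes the case $r=1$.

**Table 1.1** Pointwise error (not squared) for $r=1$

| | Arbitrary point | Regular point |
|---|---|---|
| Fukumizu [3] | $n^{-b/(4b+1)}$ | $n^{-b/(4b+1)}$ |
| From norm bounds [7, 8] | $n^{-b/(3b+1)}$ | at best $n^{-(3b-1)/(6b+2)}$ |
| Ridge, Proposition 1.4.1 | $n^{-1/3}$ | $n^{-b/(2b+1)}$ |
| Estimator (1.3) | $o(n^{-1/3})$ | $n^{-(3b-1)/(6b)}$ |

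For scalar responses, linear functionals have been studied directly. Tuo and Zou [16] determine the orders of bias and variance of ridge regression for Sobolev kernels and designs comparable to the uniform one. In that setting, their bounds give the orders in Corollary 1.3.4(iii) for $r\le1/2$ and in the upper bound of Proposition 1.4.1(ii). Mou et al. [9] treat an RKHS ball, which corresponds to $r=0$ and does not depend on the design. Under regularity conditions, they identify the analogue of $V_n$ as the local minimax risk up to constant factors. The present results cover every $r>0$, arbitrary unknown marginals and infinite-dimensional outputs, and they give the exact constant.

Knowledge of $R$ matters only for that constant. If (1.3) is run with a value $R'$, the proof of Theorem 1.3.1 bounds the error on $\mathcal P(r,R)$ by $\max\{1,R/R'\}$ times the bound for $R'$. Moreover, $V_n$ changes by a bounded factor when $R$ is replaced by $R'$. Under the range condition of [3], all the rates above are therefore attained by the parameter-free weights

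$$w=G^2(G^3+n^2I_n)^{-1}\mathbf v.$$

## 1.5 Conclusions

Under (A1) and (A2), the pointwise minimax risk for the conditional kernel mean is asymptotically equal to the series (1.4). One spectral estimator attains it at all points, and for all priors in the kernel sum rule, without knowing the marginal distribution. Adaptation to an unknown $r$, and the exact constant when (A1) or (A2) fails, have not been addressed here.

## Appendix: Proofs

We write $\tau=\tau_n$, $N=n\tau$, $T=C/\tau$ and $\widehat T=\widehat C/\tau$, and use the functions

$$\rho(u)=\frac1{1+u^p},\qquad\psi(u)=\frac{u^{2r+1/2}}{1+u^p},\qquad\omega_s(u)=\frac{u^{2s}}{1+u^{2s+1}}\quad(s>0).$$

Since $R^2\tau^{2r}=1/N$ and $u^{2r}\rho(u)^2+\psi(u)^2=\omega_r(u)$,

$$NV_n(v)=\langle v,\omega_r(T)v\rangle=\|T^r\rho(T)v\|^2+\|\psi(T)v\|^2.\tag{1.5}$$

We also have

$$\tfrac12\min\{u^{2s},u^{-1}\}\le\omega_s(u)\le\min\{u^{2s},u^{-1}\}.\tag{1.6}$$

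### Upper Bound

The first lemma is a standard consequence of the matrix Bernstein inequality.

**Lemma 1.5.1** *If $\tau\le1$, the event $\mathcal E=\{T\preceq2\widehat T+I\}$ satisfies $\Pr(\mathcal E^c)\le8\tau^{-1}e^{-N/10}$.*

*Proof* We use [15, Theorem 7.7.1]. If $Z_i$ are independent centered Hermitian matrices with $\lambda_{\max}(Z_i)\le K$ and $\sum_iEZ_i^2\preceq M$, then for $t\ge\|M\|^{1/2}+K/3$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le\frac{4\operatorname{Tr}M}{\|M\|}\exp\Big(-\frac{t^2/2}{\|M\|+Kt/3}\Big).$$

We may assume $N\ge9$, since otherwise the asserted bound exceeds one. Let $a_i$ be the projection of $(C+\tau I)^{-1/2}k_{Y_i}$ onto a fixed finite-dimensional subspace, and let $S=E[a_i\otimes a_i]$. Then $S\preceq I$, $\|a_i\|^2\le1/\tau$ and $\operatorname{Tr}S\le1/\tau$.

For $Z_i=(S-a_i\otimes a_i)/n$, we have $K=1/n$ and $\sum_iEZ_i^2\preceq S/N$. Obtain $M$ from $S/N$ by raising one largest eigenvalue to $1/N$. Then $\|M\|=1/N$ and $\operatorname{Tr}M/\|M\|\le2/\tau$. As $n\ge N\ge9$, the value $t=1/2$ is admissible, and it gives the bound $8\tau^{-1}e^{-N/10}$.

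Now let the subspaces increase, with dense union. The events $\{\lambda_{\max}(\sum_iZ_i)>1/2\}$ increase to $\{C-\widehat C\not\preceq(C+\tau I)/2\}=\mathcal E^c$. □

The next lemma is the main step. Contour integrals have been used to analyze spectral algorithms in [6]. Here we apply the resolvent difference to the fixed vector $v$ before taking norms, so that no effective dimension enters.

**Lemma 1.5.2** *Let $s=\min\{r,1/2\}$ and $W^2=\langle v,\omega_s(T)v\rangle$. There is a constant $c$ depending only on $r$ such that*

$$\big\|(\psi(\widehat T)-\psi(T))v\big\|_E+\big\|1_{\mathcal E}\,T^s(\rho(\widehat T)-\rho(T))v\big\|_E\le cN^{-1/2}W.$$

*Proof* We work in the complexification of $\mathcal H_{\mathcal Y}$, where (1.1) remains valid. Put $\theta=\pi/(4p)$. Let $z\ne0$ satisfy $\theta\le|\arg z|\le\pi/2$, and write $t=|z|$. For all $u\ge0$,

$$|z-u|\ge(t+u)\sin(\theta/2).\tag{1.7}$$

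Define

$$\xi_z=(\widehat T-T)(z-T)^{-1}v,\qquad D_z=\{(z-\widehat T)^{-1}-(z-T)^{-1}\}v=(z-\widehat T)^{-1}\xi_z.$$

By (1.1) and (1.7), $\|\xi_z\|_E\le cN^{-1/2}\|T^{1/2}(t+T)^{-1}v\|$. Since $s\le1/2$, (1.6) gives

$$\frac u{(t+u)^2}\le\min\{u^{-1},u^{2s}t^{-1-2s}\}\le2\max\{1,t^{-1-2s}\}\,\omega_s(u).$$

Therefore

$$\|\xi_z\|_E\le cN^{-1/2}W\max\{1,t^{-1/2-s}\}.\tag{1.8}$$

The function $u^{2s}$ is operator monotone by the Löwner–Heinz inequality. On $\mathcal E$ we thus have $T^{2s}\preceq2^{2s}(\widehat T+I)^{2s}$. Using (1.7) and $(1+u)^s/(t+u)\le t^{-1}+t^{s-1}$, we obtain

$$\|D_z\|\le ct^{-1}\|\xi_z\|,\qquad1_{\mathcal E}\|T^sD_z\|\le c(t^{-1}+t^{s-1})\|\xi_z\|.\tag{1.9}$$

Let $\rho_0(z)=\rho(z)-(1+z^2)^{-1}$. Both $\psi$ and $\rho_0$ are holomorphic on the sector $|\arg z|<2\theta$, where $z^p$ and $z^2$ have positive real part. On this sector,

$$|\psi(z)|\le\min\{t^{2r+1/2},t^{-1/2}\},\qquad|\rho_0(z)|\le2\min\{t,t^{-1}\}^{1+2s}.$$

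Let $\Gamma$ be the positively oriented boundary of $\{|\arg z|<\theta\}$, and let $F$ be $\psi$ or $\rho_0$. By the decay at zero and infinity, Cauchy's formula $F(u)=(2\pi i)^{-1}\int_\Gamma F(z)(z-u)^{-1}dz$ holds for every $u\ge0$, with $F(0)=0$. Since $\int_\Gamma|F(z)|\,|dz|/|z|<\infty$, the spectral theorem and (1.7) give

$$(F(\widehat T)-F(T))v=\frac1{2\pi i}\int_\Gamma F(z)D_z\,dz.$$

Minkowski's inequality, (1.8) and (1.9) now yield

$$\|(\psi(\widehat T)-\psi(T))v\|_E\le\frac{cW}{\sqrt N}\Big(\int_0^1t^{2r-s-1}dt+\int_1^\infty t^{-3/2}dt\Big),$$

$$\|1_{\mathcal E}T^s(\rho_0(\widehat T)-\rho_0(T))v\|_E\le\frac{cW}{\sqrt N}\Big(\int_0^1t^{s-1/2}dt+\int_1^\infty t^{-2-s}dt\Big).$$

All four integrals are finite, the first because $2r>s$.

Finally, $(1+u^2)^{-1}=\frac i2\{(i-u)^{-1}-(-i-u)^{-1}\}$. The remaining part of $\rho$ therefore contributes $\frac i2\,1_{\mathcal E}T^s(D_i-D_{-i})$, which is bounded by (1.8) and (1.9) with $t=1$. □

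**Proof of Theorem 1.3.1** For a continuous function $g$, we have $\widehat C_{XY}g(\widehat C)v=\sum_iw_i\phi(X_i)$ with $w_i=n^{-1}(g(\widehat C)v)(Y_i)$. These weights satisfy

$$\sum_iw_ik_{Y_i}=\widehat Cg(\widehat C)v,\qquad\sum_iw_i^2=n^{-1}\|\widehat C^{1/2}g(\widehat C)v\|^2.$$

Given $Y_1,\dots,Y_n$, the vectors $\phi(X_i)-m_P(Y_i)$ are independent and centered. Their mean squared norms, denoted by $\varsigma_P^2(Y_i)$, are at most one. By (1.2),

$$E\big[\|\widehat C_{XY}g(\widehat C)v-A_Pv\|^2\,\big|\,Y_1,\dots,Y_n\big]=\|BC^r(I-\widehat Cg(\widehat C))v\|^2+\sum_iw_i^2\varsigma_P^2(Y_i).\tag{1.10}$$

For $g(u)=u^{2r}/(u^p+\tau^p)$, we have $1-ug(u)=\rho(u/\tau)$ and $u^{1/2}g(u)=\tau^{-1/2}\psi(u/\tau)$. Hence

$$E\|\widehat A_nv-A_Pv\|^2\le N^{-1}E\big[\|T^r\rho(\widehat T)v\|^2+\|\psi(\widehat T)v\|^2\big].$$

Compare this with (1.5), using the triangle inequality for random elements of $\mathcal H_{\mathcal Y}\oplus\mathcal H_{\mathcal Y}$. We have $\tau\le1$, $\|T\|\le1/\tau$, $\|\rho(\widehat T)-\rho(T)\|\le1$ and $N^{-1/2}\tau^{-r}=R$. Lemma 1.5.2 therefore gives

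$$\|\widehat A_nv-A_Pv\|_E\le V_n(v)^{1/2}+cR\tau^sN^{-1/2}W+R\|v\|\Pr(\mathcal E^c)^{1/2}.\tag{1.11}$$

Since $N=R^{-2}\tau^{-2r}$ and $n^{-1/2}=R\tau^{p/2}$, Lemma 1.5.1 bounds the last term by $c(r,R)\tau^\gamma n^{-1/2}\|v\|$.

If $r\le1/2$, then $s=r=\gamma$ and $W^2=NV_n(v)$. The middle term of (1.11) equals $cR\tau^\gamma V_n(v)^{1/2}$.

If $r>1/2$, the middle term equals $cRn^{-1/2}W$. Put $\eta=\tau^{1/(2r)}=\tau^{2\gamma}$. Applying (1.6) separately for $u\le\eta$, $\eta<u\le1$ and $u>1$ shows that

$$\omega_{1/2}(u)\le\eta+2\eta^{1-2r}\omega_r(u)=\eta\{1+2\omega_r(u)/\tau\}.$$

Thus $W^2/n\le\tau^{2\gamma}\{\|v\|^2/n+2V_n(v)\}$, which completes the proof. □

### Lower Bound

We begin with the least favorable direction, as in the hardest subproblem argument of [1].

**Lemma 1.5.3** *If $V_n(v)>0$, there is $h_*$ with $\|h_*\|=R$ such that $f_*=C^rh_*$ satisfies*

$$\frac{\langle f_*,v\rangle^2}{1+n\|f_*\|_2^2}=V_n(v).$$

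*Proof* Recall that $\rho(T)=(I+nR^2C^p)^{-1}$. Put $K=R\|C^r\rho(T)v\|>0$ and $h_*=R^2C^r\rho(T)v/K$. Then $\langle f_*,v\rangle=V_n(v)/K$, and

$$1+n\|f_*\|_2^2=\frac{R^2}{K^2}\big\langle v,C^{2r}(I+nR^2C^p)\rho(T)^2v\big\rangle=\frac{V_n(v)}{K^2}.\qquad\square$$

Let $\mathbb V=\{\vartheta\in\mathbb R^{d+1}:\sum_{i=0}^d\vartheta_i=0\}$, a Euclidean space of dimension $d$.

**Lemma 1.5.4** *Let $P_0$ satisfy (1.2) with operator $B_0$. Suppose that $P_0(\cdot|y)\ge\beta\sum_{i=0}^d\sigma_i$ for all $y$, where the $\sigma_i$ are probabilities. Put $U\vartheta=\sum_i\vartheta_im_{\sigma_i}$, and suppose that $\|U\vartheta\|\ge u_0|\vartheta|$ on $\mathbb V$ for some $u_0>0$. Let $0<\beta'<\beta$, and let $f=C^rh$ satisfy $\sup|f|\le\beta-\beta'$. Then*

$$P_\vartheta(\cdot|y)=P_0(\cdot|y)+f(y)\sum_i\vartheta_i\sigma_i\qquad(\vartheta\in\mathbb V,\ |\vartheta|\le1)$$

*is a model satisfying (1.2) with $B_\vartheta=B_0+U\vartheta\otimes h$.*

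*Moreover, let $\chi$ be smooth and compactly supported in the open unit ball of $\mathbb V$, with $\int\chi^2=1$. Then*

$$M_n\big(v;\{P_\vartheta:\vartheta\in\operatorname{supp}\chi\}\big)\ge\frac{u_0^2\,d^2\langle f,v\rangle^2}{nd\|f\|_2^2/\beta'+4\int|\nabla\chi|^2}.$$

*Proof* The measure $P_\vartheta(\cdot|y)$ has mass one and dominates $\beta'\sum_i\sigma_i$. The formula for $B_\vartheta$ follows from $f(y)=\langle h,C^rk_y\rangle$.

Given $Y=y$, generate $X$ through a label $J$ as follows. With probability $\beta+\vartheta_if(y)$, set $J=i$ and draw $X$ from $\sigma_i$. With the remaining probability $1-(d+1)\beta$, set $J=*$ and draw $X$ from the normalization of $P_0(\cdot|y)-\beta\sum_i\sigma_i$. Revealing the labels can only reduce the minimax risk.

Relative to $\vartheta=0$, the density of $(X,Y,J)$ is $1+\vartheta_Jf(Y)/\beta$, where $\vartheta_*=0$. It is affine in $\vartheta$ and bounded away from zero. The Fisher information in a unit direction $e\in\mathbb V$ is

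$$E\sum_i\frac{e_i^2f(Y)^2}{\beta+\vartheta_if(Y)}\le\frac{\|f\|_2^2}{\beta'}.$$

We now apply the van Trees argument [5]. Give $\vartheta$ the prior density $\chi^2$, and let $S$ be the gradient in $\vartheta$ of the logarithm of the joint density of $\vartheta$ and the labeled sample. For any estimator $\widetilde\vartheta$ with finite Bayes risk, integration by parts gives $E\langle\widetilde\vartheta-\vartheta,S\rangle=d$. The scores of the observations are centered and independent given $\vartheta$, so

$$E|S|^2\le nd\|f\|_2^2/\beta'+4\int|\nabla\chi|^2.$$

The Cauchy–Schwarz inequality gives $E|\widetilde\vartheta-\vartheta|^2\ge d^2/E|S|^2$.

Finally, $A_{P_\vartheta}v=A_{P_0}v+\langle f,v\rangle U\vartheta$, and we may assume $\langle f,v\rangle\ne0$. Project any estimator $\widetilde m$ orthogonally onto $A_{P_0}v+U\mathbb V$, and write the result as $A_{P_0}v+\langle f,v\rangle U\widetilde\vartheta$. Then

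$$\|\widetilde m-A_{P_\vartheta}v\|^2\ge u_0^2\langle f,v\rangle^2|\widetilde\vartheta-\vartheta|^2,$$

and the assertion follows. □

**Proof of Theorem 1.3.2** Fix $\eta\in(0,1/4)$.

*Step 1: a partition of unity.* Since $C$ is injective, the range of $C^r$ is dense in $\mathcal H_{\mathcal Y}$. The RKHS norm dominates the supremum norm, so by (A2) every constant is a uniform limit of functions in this range. We can therefore choose $s_l$ in the range with

$$1-\eta2^{-l}\le s_l\le1-\eta2^{-l-1}\qquad(l\ge0).$$

Put $q_0=s_0$ and $q_l=s_l-s_{l-1}$ for $l\ge1$, and write $q_l=C^rh_l$. Then $q_l\ge0$, $\sum_lq_l=1$ and $q_0\ge1-\eta$.

*Step 2: the prior and the dimension.* Fix a smooth function $\zeta$ with compact support in $(1-3\eta,1-2\eta)$ and $\int\zeta^2=1$. On $\mathbb V$, let

$$\chi(\vartheta)=c_d|\vartheta|^{-(d-1)/2}\zeta(|\vartheta|),$$

where $c_d^{-2}$ is the area of the unit sphere. In polar coordinates, $\int\chi^2=1$ and

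$$4\int|\nabla\chi|^2=4\int\Big(\zeta'(t)-\frac{d-1}{2t}\zeta(t)\Big)^2dt\le\Big(2\|\zeta'\|_{L^2(\mathbb R)}+\frac d{1-3\eta}\Big)^2.$$

Hence we can fix $d$ so large that

$$4\int|\nabla\chi|^2\le\frac{d^2}{(1-4\eta)^2},\qquad\frac{d(d+1)}{1-2\eta}\le\frac{d^2}{(1-4\eta)^2},\qquad\Big(\frac2{d+1}\Big)^{1/2}\|h_0\|\le\frac{\eta R}2.\tag{1.12}$$

*Step 3: the models.* Take $x_0,\dots,x_d$ as in (A1), and let $\nu_0$ be uniform on these points. Then $\|m_{\nu_0}\|^2\le2/(d+1)$. The same construction with more points gives probabilities with arbitrarily small kernel means. Choose such $\nu_l$, $l\ge1$, with $\sum_{l\ge1}\|m_{\nu_l}\|\|h_l\|\le\eta R/2$.

The model $P_0(\cdot|y)=\sum_{l\ge0}q_l(y)\nu_l$ satisfies (1.2) with

$$B_0=\sum_{l\ge0}m_{\nu_l}\otimes h_l,\qquad\|B_0\|_{\rm HS}\le\eta R.$$

We apply Lemma 1.5.4 with

$$\sigma_i=\delta_{x_i},\qquad\beta=\frac{1-\eta}{d+1},\qquad\beta'=\frac{1-2\eta}{d+1},\qquad u_0^2=1-\eta.$$

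Let $f=C^rh$ satisfy

$$\|h\|\le R,\qquad\sup|f|\le\eta/(d+1).\tag{1.13}$$

For $|\vartheta|\le1-2\eta$, we have $\|B_\vartheta\|_{\rm HS}\le\eta R+(1+\eta)(1-2\eta)R\le R$, so $P_\vartheta\in\mathcal P_{\rm HS}(r,R)$. The lemma and (1.12) give

$$M_n(v;\mathcal Q)\ge(1-4\eta)^3\frac{\langle f,v\rangle^2}{1+n\|f\|_2^2}.\tag{1.14}$$

*Step 4: the direction.* Let $v\ne0$, and take $h_*,f_*$ from Lemma 1.5.3. Put $I_*=n\|f_*\|_2^2$ and $\kappa^2=\min\{1,1/(\eta I_*)\}$, and let $h=\kappa h_*$ and $f=\kappa f_*$. Then $n\|f\|_2^2\le1/\eta$, and

$$\frac{\langle f,v\rangle^2}{1+n\|f\|_2^2}=\frac{\kappa^2(1+I_*)}{1+\kappa^2I_*}V_n(v)\ge\frac{V_n(v)}{1+\eta}.$$

Hölder's inequality in the eigenbasis of $C$ gives

$$\sup|f|\le\|C^rh\|\le\|f\|_2^{2r/p}\|h\|^{1/p}\le(\eta n)^{-r/p}R^{1/p}.$$

Thus (1.13) holds for all $n\ge n_0$, where $n_0$ does not depend on $v$. By (1.14),

$$M_n(v;\mathcal Q)\ge(1-4\eta)^4V_n(v)\qquad\text{for all }v\text{ and all }n\ge n_0.\tag{1.15}$$

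*Step 5: matching the bounds.* For any probability $\Pi$, we have $\langle h_0,C^rm_\Pi\rangle=\int q_0\,d\Pi\ge1/2$. Since $nV_n(v)$ is nondecreasing in $n$ and $\|C\|\le1$,

$$nV_n(m_\Pi)\ge\frac{R^2}{1+R^2}\|C^rm_\Pi\|^2\ge\frac{R^2}{4(1+R^2)\|h_0\|^2}.$$

As $\|m_\Pi\|\le1$, Theorem 1.3.1 bounds the worst-case mean squared error of $\widehat A_nm_\Pi$ by $(1+O(\tau_n^\gamma))V_n(m_\Pi)$, uniformly in $\Pi$. Since $\eta$ in (1.15) is arbitrary, both assertions follow. □

**Proof of Proposition 1.3.3** We may assume $V_n(v)>0$. Apply Lemma 1.5.4 with $d=1$, $\beta'=\beta/2$, $u_0=\|m_{\sigma_0}-m_{\sigma_1}\|/\sqrt2$, any fixed $\chi$, and

$$h=\kappa h_*,\qquad\kappa=\frac{\min\{\beta,R-R_0\}}{2R}.$$

Then $\sup|f|\le\kappa R\le\beta/2$ and $\|B_\vartheta\|\le R_0+\sqrt2\kappa R\le R$. The resulting bound is at least a constant, independent of $n$ and $v$, times $\langle f_*,v\rangle^2/(1+n\|f_*\|_2^2)=V_n(v)$. □

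### Rates

**Proof of Corollary 1.3.4** By Theorem 1.3.1, $\mathrm{Err}_n(y_0)\le(1+o(1))V_n(k_{y_0})+o(1/n)$. For (i)–(iii), it therefore suffices to estimate $V_n$.

(i) We have $0\le\omega_r\le1$, and $\omega_r(u/\tau)\to0$ as $\tau\to0$ for each $u\ge0$. By (1.5) and dominated convergence, $V_n(k_{y_0})=o(1/N)=o(n^{-2r/p})$.

(ii) Use $u^p/(1+u^p)\le u^\alpha$ in (1.4). Under eigenvalue decay, $\int\sum_j\lambda_j^\alpha e_j^2\,dP_Y=\sum_j\lambda_j^\alpha<\infty$ for $\alpha>1/b$. Apply this along a sequence $\alpha\downarrow1/b$.

(iii) Let $F$ be increasing and continuously differentiable, with $F(0)=0$ and $\int_0^\infty u^{-1/b}F'(u)\,du<\infty$. The function $t^{1/b}\Lambda(t)$ is bounded on $(0,\infty)$. By Fubini's theorem and dominated convergence, as $t\to0$,

$$\sum_jF(\lambda_j/t)\,e_j(y_0)^2=\int_0^\infty\Lambda(tu)F'(u)\,du\sim Lt^{-1/b}\int_0^\infty u^{-1/b}F'(u)\,du.\tag{1.16}$$

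For $F(u)=u^p/(1+u^p)$, the last integral is $\int_0^\infty x^{-a}(1+x)^{-2}dx=\pi a/\sin\pi a$. Take $t=\tau_n$.

(iv) Condition (A2) holds because $P_Y$ has full support and $\mathcal H_{\mathcal Y}$ consists of continuous functions and contains the constants. The density is bounded, so by the min–max principle the eigenvalues are at most a constant times those for Lebesgue measure, which are $O(j^{-2\ell})$.

Suppose that the assertion fails. Let $\mu=\sum_j\lambda_je_j(0)^2\delta_{\lambda_j}$ be the spectral measure of $k_0$. By Theorem 1.3.2 and (1.5), there is $\delta'>0$ such that

$$\int\omega_r(u/\tau_n)\,d\mu(u)=O(\tau_n^{\delta'}).$$

Hence $\mu([\tau_n/2,\tau_n])=O(\tau_n^{\delta'})$. Since $\tau_{2n}\ge\tau_n/2$, summing over $n=2^i$ gives $\mu((0,t])=O(t^{\delta'})$. Splitting $f(0)=\langle f,k_0\rangle$ at the spectral level $t$, we obtain

$$|f(0)|\le t^{-1/2}\|f\|_2+O(t^{\delta'/2})\|f\|\qquad(f\in\mathcal H_{\mathcal Y}).$$

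Take $f(y)=f_1(y/h)$, where $f_1$ is smooth, $f_1(0)=1$ and $f_1=0$ on $[1,\infty)$. Then $\|f\|=O(h^{-\ell})$ and $\|f\|_2^2=O(e^{-1/h})$. With $t=e^{-1/(2h)}$, the right-hand side tends to zero as $h\to0$. This contradicts $f(0)=1$. □

**Proof of Proposition 1.4.1** Put $\Delta=\widehat C-C$, $f_\varepsilon=(C+\varepsilon I)^{-1}v$, and

$$S_\varepsilon=\|\widehat C^{1/2}(\widehat C+\varepsilon I)^{-1}v\|_E,\qquad H_\varepsilon=\varepsilon C(\widehat C+\varepsilon I)^{-1}.$$

In (1.10) with $g(u)=1/(u+\varepsilon)$, the bias term is $\|BH_\varepsilon v\|^2$, and $E\sum_iw_i^2=S_\varepsilon^2/n$. The resolvent identity gives

$$\|H_\varepsilon-\varepsilon C(C+\varepsilon I)^{-1}\|\le\|\Delta\|,\qquad(\widehat C+\varepsilon I)^{-1}v=f_\varepsilon-(\widehat C+\varepsilon I)^{-1}\Delta f_\varepsilon.\tag{1.17}$$

We have $\|\widehat C^{1/2}f_\varepsilon\|_E=\|f_\varepsilon\|_2$ and $\|\widehat C^{1/2}(\widehat C+\varepsilon I)^{-1}\|\le1/(2\sqrt\varepsilon)$. With (1.1), it follows that

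$$\tfrac12\|f_\varepsilon\|_2\le S_\varepsilon\le\tfrac32\|f_\varepsilon\|_2\qquad(\varepsilon\ge1/n).\tag{1.18}$$

Part (i) follows from (1.1), (1.17), (1.18) and $\|f_\varepsilon\|_2\le\|v\|/(2\sqrt\varepsilon)$.

For (ii), let $v=k_{y_0}$ and $\varepsilon_*=n^{-b/(2b+1)}$. Equation (1.16) with $F(u)=u^2/(1+u)^2$ gives $\|f_\varepsilon\|_2^2\asymp\varepsilon^{-1/b}$ as $\varepsilon\to0$. Part (i) with $\varepsilon=\varepsilon_*$ then gives the upper bound.

For the lower bound, use the models $P_\vartheta$ and $P_{-\vartheta}$ of Step 3 above. Take $r=1$, $\eta=1/8$, a fixed $\vartheta$ with $|\vartheta|=1/2$, and $h=\kappa v$ with $\kappa=\min\{R,\eta/(d+1)\}$. Both models belong to $\mathcal F(R)$.

Suppose first that $\varepsilon\le\varepsilon_*$. The conditional distributions dominate $(1-2\eta)\nu_0$, so their conditional variances are bounded below by a positive constant. As $S_\varepsilon$ is nonincreasing in $\varepsilon$, the mean squared error is at least a constant times $S_{\varepsilon_*}^2/n\asymp\varepsilon_*^2$.

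Suppose next that $\varepsilon\ge\varepsilon_*$. By the parallelogram law, the average of the two expected squared biases is at least $\kappa^2\|U\vartheta\|^2E\langle v,H_\varepsilon v\rangle^2$. The function $\varepsilon u/(u+\varepsilon)$ increases in $\varepsilon$, so (1.1) and (1.17) give

$$\big(E\langle v,H_\varepsilon v\rangle^2\big)^{1/2}\ge\tfrac12\varepsilon_*\langle v,Cv\rangle-n^{-1/2}.$$

The right-hand side is of order $\varepsilon_*$, because $\langle v,Cv\rangle>0$ and $n^{-1/2}=o(\varepsilon_*)$. □
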